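\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The One-Sided Karp--Sipser Algorithm on Directed Random Networks: A Counterexample and a Short Proof of a Corrected Optimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of inputs needed for structural controllability of a network is determined by a maximum matching. The main theorem of Faradonbeh, Tewari and Michailidis (arXiv:1503.08019) asserts that the one-sided Karp--Sipser algorithm ($OKS$) is asymptotically optimal for every degree distribution of finite mean. We show that this is false for the algorithm they analyze, in which the selected vertex is matched along a uniformly random edge. On the random $3$-regular directed network, which has a perfect matching, $OKS$ leaves at least $n/432-o(n)$ vertices unmatched. We then prove a corrected theorem for directed networks of finite average degree, without differential equations. It bounds the gap to the optimum by an explicit integral, which vanishes under a monotonicity condition on the generating functions. For directed networks with Poisson($\lambda$) degrees, $0<\lambda<\infty$, the condition is sharp: $OKS$ is asymptotically optimal if and only if $\lambda\le e$.
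\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} large systems are modelled by directed networks, and a basic question about such a system is how many inputs are needed to steer it. For structural controllability the answer is read off from a maximum matching $M^*$, which makes fast matching heuristics attractive. Faradonbeh, Tewari and Michailidis \cite{FTM} study the one-sided Karp--Sipser algorithm ($OKS$), which repeatedly matches a vertex of smallest in-degree. Their main theorem \cite[Theorem 2]{FTM} asserts that
\begin{equation}\label{claim}
\lim_{n\to\infty}\frac{|M_{OKS}|}{n}=\lim_{n\to\infty}\frac{|M^*|}{n}
\end{equation}
for all Erd\H{o}s--R\'enyi, uniform fixed-size and degree distribution networks of finite average degree.

\emph{This assertion is false, so it cannot be proved at full strength.} We refute it by an elementary count (Theorem \ref{cubic}) and give a short proof of a corrected version (Theorem \ref{main}). The corrected version gives an explicit error term for all degree distributions of finite mean, and it gives \eqref{claim} under a monotonicity condition. We also give a general criterion for \eqref{claim} to fail (Theorem \ref{fail}). Together these settle the Poisson case (Theorem \ref{poisson}). All results concern directed networks, with the uniform choice of edge used in the analysis of \cite{FTM}.

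The two-sided algorithm is due to Karp and Sipser \cite{KS}, who proved its asymptotic optimality on sparse Erd\H{o}s--R\'enyi graphs. That result is unaffected. For prescribed degrees the two-sided algorithm was studied by Bohman and Frieze \cite{BF} and, in the bipartite setting closest to ours, by Balister and Gerke \cite{BG}. Bordenave, Lelarge and Salez \cite{BLS} found the limiting size of a maximum matching for general degrees, and noted that the Karp--Sipser optimality argument does not extend to all of them. Related online rules on bipartite configuration models are analyzed through differential equations in \cite{NSP,AMR}.

We borrow two ideas. Replacing differential equations by independent random marks on half-edges follows the treatment of the $k$-core by Janson and Luczak \cite{JL}. Looking back to the last unforced step is familiar from the analysis of unit-clause heuristics for satisfiability, as in \cite{FS}. With these, the proof of Theorem \ref{main} in the configuration model needs only the law of large numbers and Azuma's inequality. It dispenses with Kurtz's theorem, the Lipschitz lemma for the algorithm and the truncation of degrees used in \cite{FTM}. We use no result of \cite{FTM}, and the formula of \cite{BLS} enters only through Theorem \ref{fail}.

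\subsection{Structural Controllability and Maximum Matchings}

A directed network on $n$ vertices is identified with a bipartite network $G=(L,R,E)$, $|L|=|R|=n$, in which an arc $u\to v$ joins $u\in L$ to $v\in R$. By the minimum inputs theorem \cite{Lin,Liu}, a matching $M$ provides structural controllability with $\max\{1,n-|M|\}$ controllers, and a maximum matching gives the least possible number. When \eqref{claim} fails, $OKS$ therefore prescribes linearly many unnecessary controllers.

Section \ref{RN} describes the random networks and Section \ref{ALG} the algorithm. Section \ref{EX} presents the counterexample, and Section \ref{RES} the general results. The proofs are in the appendices.

{\bf Notations:} Limits are in probability as $n\to\infty$. We write $o(1)$ for a quantity tending to zero in probability, and $o(n)=n\,o(1)$. Further, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $x_+=x\vee0$ and $0^0=1$.

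\section{Random Networks}\label{RN}

We consider the three directed models of \cite{FTM}. In the {\bf Erd\H{o}s--R\'enyi} model $ER(\lambda)$, the $n^2$ possible edges are present independently with probability $(\lambda+o(1))/n$. In the {\bf Uniform Fixed-Size} model $UFS(\lambda)$, the edge set is uniform among those of a given size $\lambda n+o(n)$. In the {\bf Degree Distribution} model $DD(p_{in},p_{out})$, right vertices receive iid numbers of half-edges with law $p_{in}$, and left vertices with law $p_{out}$. The two sides are paired uniformly at random and surplus half-edges are dropped. Parallel edges are kept and count towards degrees.

We assume that $p_{in}$ and $p_{out}$ have a common mean $\mu\in(0,\infty)$; for $\mu=0$, \eqref{claim} is trivial. For $ER(\lambda)$ and $UFS(\lambda)$ both laws are Poisson($\lambda$). Put
$$\Phi_{in}(x)=\sum_k p_{in}(k)x^k,\qquad \phi_{in}=\Phi_{in}'/\mu,$$
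and define $\Phi_{out},\phi_{out}$ likewise.

It suffices to work in the \emph{configuration model}. Here the degrees are deterministic, their empirical laws converge to $p_{in}$ and $p_{out}$, each side has $N=\mu n+o(n)$ half-edges, and the pairing is uniform. These assumptions imply that the degrees are uniformly integrable and that the largest is $o(n)$.

Indeed, $DD$ reduces to this model by conditioning on the degrees and on the $o(n)$ dropped half-edges. Given their degrees, $ER$ and $UFS$ are configuration models conditioned to be simple, and the sum of their squared degrees is $O(n)$ in probability. When this sum is $O(n)$, the configuration model is simple with probability bounded away from zero (\cite{BS}; see \cite[Theorem 5.1 and Remark 5.2]{J}). Convergence in probability therefore transfers.

\section{Matching Algorithms}\label{ALG}

\begin{algorithm}[h]
\caption{One-Sided Karp--Sipser}
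\begin{algorithmic}
\State $M_{OKS}\gets\emptyset$
\While{$G$ has an edge}
\State select $v\in R$ of least positive degree, breaking ties by label or at random
\State select an edge $(u,v)$ at $v$ uniformly at random
\State add $(u,v)$ to $M_{OKS}$ and delete $u,v$ from $G$
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $T=|M_{OKS}|$ be the number of steps. Step $j$ selects a vertex $v_j$, whose degree at that moment is $m_j$. The step is \emph{forced} if $m_j=1$, and is a \emph{guess} otherwise.

Every non-isolated vertex is covered by some maximum matching: if it is missed, exchange the matching edge at one of its neighbors. Hence a forced step lowers the matching number of the remaining network by exactly one \cite{KS}. A guess lowers it by at most two.

\begin{remark}
The pseudocode in \cite{FTM} does not say how $u$ is selected. The proof there gives $u$ the size-biased degree law, as the uniform choice does. Our counterexample refutes \eqref{claim} for this choice, and so also refutes it as a claim about all choices. That \emph{some} sequence of choices is optimal is immediate from the exchange above, but says nothing about the heuristic.
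\end{remark}

In the configuration model we reveal the pairing while the algorithm runs. A half-edge is \emph{free} until its partner is revealed. In each step, select a free half-edge of $v$ and reveal its partner, which identifies $u$. Then reveal, in label order, the partners of the other half-edges of $u$. \emph{The other neighbors of $v$ are not revealed.}

Between steps, the free left half-edges are exactly those of the unmatched left vertices. The current degree of an unmatched right vertex is thus its number of free half-edges. Matched right vertices may also retain free half-edges. Given what has been revealed, the pairing of the free half-edges is uniform.

Call an algorithm \emph{one-sided} if it proceeds in this way, selecting the unmatched vertex $v$ and its free half-edge using only the revealed information and independent randomness. Within this class $OKS$ is exactly optimal.

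\begin{prop}\label{onesided}
In the configuration model with any fixed degrees, $|M_{OKS}|$ stochastically dominates the size of the matching found by any one-sided algorithm.
\end{prop}

\section{A Counterexample}\label{EX}

\begin{thm}[Failure on $3$-regular networks]\label{cubic}
Let $G=DD(p_{in},p_{out})$ with $p_{in}(3)=p_{out}(3)=1$. Then $|M^*|=n$, while
$$|M_{OKS}|\le n-\frac{n}{432}+o(n).$$
\end{thm}

Halfway through the run, a constant fraction of the free right half-edges belong to vertices that are already matched. A left vertex paired with three of them is lost. This network is simple with probability bounded away from zero, so \eqref{claim} fails under any convention for parallel edges.

\begin{remark}
The proof in \cite{FTM} infers from Kurtz's theorem that the network and its fluid limit have the same minimum degree at all times, and concludes that there are $o(n)$ guesses. The minimum degree is a discontinuous function of the normalized degree counts, and the inference is invalid. In the example above there are at least $n/8-o(n)$ guesses.
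\end{remark}

\section{Matching Algorithms in Random Networks}\label{RES}

Put $\rho=\phi_{out}(0)$. If $\rho=1$, all but $o(n)$ edges have a left endpoint of degree one. Every maximal matching then misses $p_{in}(0)n+o(n)$ right vertices, and \eqref{claim} holds. From now on assume $\rho<1$. Then $\phi_{out}$ has a continuous, strictly increasing inverse $\psi:[\rho,1]\to[0,1]$.

We generate the configuration model as follows. Give all half-edges independent uniform \emph{marks} in $(0,1)$, and give each side a \emph{threshold}, initially $1$. Whenever the partner of a half-edge must be revealed, take the free half-edge of largest mark on the opposite side, and lower the threshold of that side to this mark. After the algorithm stops, reveal the remaining pairs by the same rule.

The history consists of the revealed pairs, the threshold values and the algorithm's random choices. It does not change if the marks of free half-edges are moved anywhere below their thresholds. Given the history, these marks are therefore independent and uniform below their thresholds. In particular each partner is uniform, so the network and the run have the correct joint law.

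For $1\le i\le T+1$, consider the state after $i-1$ steps. Let $z_i$ and $s_i$ be the left and right thresholds, $H_i$ the number of free half-edges on each side, and $X_i$ the number of unmatched right vertices of degree one. For $a\in(\rho,1)$, let $I(a)$ be the first $i$ with $s_i\le a$, or $T+1$ if there is none.

\begin{lem}\label{clock}
Fix $a\in(\rho,1)$. Then $\max_{i<I(a)}(s_i-s_{i+1})=o(1)$ and, uniformly in $i\le I(a)$,
$$\frac1n\sum_{j<i}\frac1{s_j}=\mu\bigl(1-\psi(s_i)\bigr)+o(1),\qquad \frac{H_i}{n}\le\mu\psi(s_i)+o(1).$$
\end{lem}

\begin{lem}\label{count}
Let $Z(s)$ be the number of right vertices that are never matched and have no mark below $s$. Define
$$\Lambda(s)=\Phi_{in}(1-s)-\frac1n\sum_{j\le T}\Bigl(1-\frac{s}{s_j}\Bigr)_+^{m_j}.$$
Then, uniformly in $s\in[0,1]$ and $i\le T+1$,
$$\frac{Z(s)}n=\Lambda(s)+o(1),\qquad
\frac{X_i}{n}=\mu s_i\phi_{in}(1-s_i)-\frac1n\sum_{j<i}m_j\frac{s_i}{s_j}\Bigl(1-\frac{s_i}{s_j}\Bigr)^{m_j-1}+o(1).$$
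\end{lem}

\subsection{Arbitrary Degree Distribution}

For $s\in[\rho,1]$ define
$$g(s)=\phi_{in}(1-s)+\psi(s)-1,\qquad F(s)=p_{in}(0)+\mu\int_s^1g(t)\,dt.$$
If all steps were forced, the two lemmas would give $X_i/n=\mu s_ig(s_i)+o(1)$. This suggests that forced steps suffice until the threshold reaches
$$\sigma=\min\{s\in[\rho,1]: g\ge0\text{ on }[s,1]\},$$
which is well defined because $g(1)=\phi_{in}(0)\ge0$. Put
$$\Delta=\mu\int_\rho^\sigma\Bigl(g(s)-\min_{[s,\sigma]}g\Bigr)ds.$$

\begin{thm}[Corrected optimality theorem]\label{main}
Let $G$ be a directed $ER$, $UFS$ or $DD$ network with $0<\mu<\infty$ and $\rho<1$. Then
$$F(\sigma)-o(1)\le1-\frac{|M^*|}{n}\le1-\frac{|M_{OKS}|}{n}\le F(\sigma)+\Delta+o(1).$$
In particular, if $g$ is nondecreasing on $[\rho,\sigma]$, then \eqref{claim} holds and both limits equal $1-F(\sigma)$.
\end{thm}

\begin{thm}[A criterion for suboptimality]\label{fail}
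Under the assumptions of Theorem \ref{main}, suppose that $F(s)\ge F(\sigma)$ for some $s\in[\rho,\sigma)$. Then there is $\delta>0$ such that $|M^*|-|M_{OKS}|\ge\delta n$ with probability tending to one.
\end{thm}

\begin{remark}
If $p_{in}$ is supported on $\{0,1,2\}$, then $g$ is concave and hence nondecreasing on $[\rho,\sigma]$. So \eqref{claim} holds for every $p_{out}$ of the same mean. For $d$-regular networks with $d\ge3$, we have $g(s)=(1-s)^{d-1}+s^{1/(d-1)}-1$, $\sigma=1$ and $F(0)=F(1)=0$. So \eqref{claim} fails for every $d\ge3$.
\end{remark}

\begin{remark}
The formula for $\lim(1-|M^*|/n)$ in \cite[Theorem 3]{FTM} also needs correction, as can be seen from \cite{BLS} as well. In our notation it is the average of the values of $F$ at the smallest and largest zeros of $g$. Take $p_{in}(2)=1$ and $p_{out}(1)=p_{out}(3)=1/2$. The zeros are $\sigma=1/3$ and $1$, with $F(1/3)=2/27$ and $F(1)=0$. That formula gives $1/27$, whereas Theorem \ref{main} gives $2/27$.
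\end{remark}

\subsection{Poisson Degree Distribution}

For Poisson degrees the two criteria are complementary.

\begin{thm}[$OKS$ for Poisson degrees]\label{poisson}
Let $0<\lambda<\infty$, and let $G$ be directed $ER(\lambda)$, directed $UFS(\lambda)$, or $DD(p,p)$ with $p$ Poisson($\lambda$). Then \eqref{claim} holds if and only if $\lambda\le e$. In that case both limits equal $2-2x-\lambda x^2$, where $x=e^{-\lambda x}$.
\end{thm}

\section{Conclusion}

On bipartite configuration models $OKS$ is the best one-sided algorithm, but it can miss the optimum by a linear amount. For directed networks of finite average degree, Theorem \ref{main} bounds this loss and gives a sufficient condition for it to vanish. The condition is also necessary for Poisson and for regular degrees. We have not decided \eqref{claim} for distributions that satisfy neither this condition nor that of Theorem \ref{fail}, and we have not treated the undirected models.

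\appendices

\section{Proof of Proposition \ref{onesided}}

Call an unmatched right vertex of positive degree \emph{active}. We couple a one-sided algorithm $\mathcal A$ with $OKS$ so that two properties hold after every step of $\mathcal A$. First, the same left vertices are matched in both runs. Second, there is an injection $f$ from the active vertices of $\mathcal A$ to those of $OKS$ with $\deg f(x)\ge\deg x$. Then $OKS$ can make a step whenever $\mathcal A$ does, which proves the claim. Initially $f$ is the identity.

Suppose $\mathcal A$ selects $v$ and $OKS$ selects $w$, so that $\deg w\le\deg f(v)$. If $w=f(x)$ for some $x\ne v$, redefine $f(x)$ to be $f(v)$. For each active $x\ne v$, inject the free half-edges of $x$ into those of $f(x)$. Both runs have equally many free right half-edges, so this map extends to a bijection between those other than the two selected ones. Give the selected half-edges the same uniform partner, at a vertex $u$. Pair the other half-edges of $u$ with uniform half-edges that correspond under the bijection. Each run has the correct law, and both properties persist. \qed

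\section{Proof of Theorem \ref{cubic}}

A regular bipartite multigraph has a perfect matching by Hall's theorem. Each step deletes at most five of the $3n$ edges, so the algorithm makes at least $t=\lfloor n/2\rfloor$ steps.

Let $W_i$ count the right vertices with three free half-edges after $i$ steps, and put $r=n-i$. The next step uses one half-edge of the selected vertex and a uniform pair of the other $3r-1$ free right half-edges. A vertex counted by $W_i$ is therefore counted by $W_{i+1}$ with conditional probability at most
$$\Bigl(1-\frac3{3r-1}\Bigr)\Bigl(1-\frac3{3r-2}\Bigr)\le\Bigl(\frac{r-1}{r}\Bigr)^2.$$
Thus $W_i/(n-i)^2$, $0\le i\le t$, is a supermartingale. It starts at $1/n$ and has increments $O(n^{-2})$, so Azuma's inequality gives $W_t\le n/4+o(n)$.

Now let $r=n-t$. After $t$ steps there are $3r$ free right half-edges, of which the $r$ unmatched right vertices hold at most $2r+W_t$. So at least $r-W_t\ge n/4-o(n)$ of them belong to matched vertices, a fraction $\theta\ge1/6-o(1)$. (A guess creates at most two such half-edges and a forced step none, so there were at least $n/8-o(n)$ guesses.)

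Given the first $t$ steps, the remaining pairing is uniform. An unmatched left vertex has all three partners at matched vertices with probability $\theta^3+o(1)$. Two given ones both do with probability $\theta^6+o(1)$. By Chebyshev's inequality there are $r\theta^3+o(n)\ge n/432-o(n)$ such vertices. They are isolated in the remaining network and are never matched. \qed

\section{Proof of Lemmas \ref{clock}, \ref{count}}

We use the following form of the law of large numbers: if monotone random functions on $[0,1]$ converge pointwise in probability to a continuous function, then they converge uniformly. The sums over all vertices of one side considered below have independent terms and variance $O(n+N\max\deg)=o(n^2)$, which gives their pointwise convergence.

\begin{proof}[Proof of Lemma \ref{clock}]
The left vertices unmatched after $i-1$ steps are those whose marks all lie below $z_i$. Counting these vertices and their half-edges gives, uniformly in $i$,
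\begin{equation}\label{left}
1-\frac{i-1}n=\Phi_{out}(z_i)+o(1),\qquad \frac{H_i}N=z_i\phi_{out}(z_i)+o(1).
\end{equation}
As $\Phi_{out}$ is strictly increasing, $\max_i(z_i-z_{i+1})=o(1)$.

Next consider the \emph{product} of the two thresholds. Suppose a pair is revealed when $h$ half-edges are free on each side. Whichever threshold moves, the product is multiplied by the maximum of $h$ independent uniform variables, independently of the history. Since $h$ runs through $N,N-1,\dots,1$, the successive products have the law of the decreasing order statistics of $N$ uniform variables. The Glivenko--Cantelli theorem and \eqref{left} give, uniformly in $i$,
\begin{equation}\label{product}
s_iz_i=H_i/N+o(1)=z_i\phi_{out}(z_i)+o(1).
\end{equation}

Let $J$ be the first $i$ with $z_i\le\psi(a)/2$, or $T+1$ if there is none. For $i\le J$ we have $z_i\ge\psi(a)/2-o(1)$, so \eqref{product} yields $s_i=\phi_{out}(z_i)+o(1)$. Since $\phi_{out}(\psi(a)/2)<a$, it follows that $I(a)\le J$ with probability tending to one. Up to $I(a)$, therefore, the jumps of $s_i$ are $o(1)$ and $z_i=\psi(s_i)+o(1)$. The bound on $H_i$ follows from \eqref{left}. By the first relation in \eqref{left}, the sum in the lemma is asymptotically a Riemann sum:
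$$\frac1n\sum_{j<i}\frac1{s_j}=\int_{z_i}^1\frac{d\Phi_{out}(z)}{\phi_{out}(z)}+o(1)=\mu(1-z_i)+o(1).$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
Let $d_v(s)$ be the number of marks of $v\in R$ below $s$. If $v$ is unmatched after $i-1$ steps, its degree is $d_v(s_i)$. We count all right vertices and subtract the matched ones. For $k\in\{0,1\}$ put
$$D_k(s)=|\{v\in R:d_v(s)\le k\}|,\qquad P_k(i,s)=|\{j<i:d_{v_j}(s\wedge s_j)\le k\}|.$$
Since $d_{v_j}(s_j)=m_j\ge1$, we have
\begin{equation}\label{exact}
Z(s)=D_0(s)-P_0(T+1,s),\qquad X_i=(D_1-D_0)(s_i)-(P_1-P_0)(i,s_i).
\end{equation}
By the law of large numbers, uniformly in $s$,
$$D_0(s)/n=\Phi_{in}(1-s)+o(1),\qquad (D_1-D_0)(s)/n=\mu s\phi_{in}(1-s)+o(1).$$

Add the marks of $v_j$ to the history at the end of step $j$. The free marks at unmatched right vertices remain independent and uniform below the threshold, for the same reason as before. Given the past and the selection of $v_j$, the variable $d_{v_j}(s\wedge s_j)$ is therefore binomial with parameters $m_j$ and $(s/s_j)\wedge1$. Let $Q_k(i,s)$ be the sum over $j<i$ of the conditional probabilities that this variable is at most $k$. For fixed $s$, $P_k-Q_k$ is a martingale in $i$ with at most $n$ increments, each bounded by one. By Azuma's inequality it is $o(n)$ uniformly in $i$.

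This estimate is also uniform in $s$. It holds simultaneously on any fixed finite grid, and both $P_k$ and $Q_k$ are monotone in $s$. Between neighboring grid points $P_k$ changes by no more than $D_k$ does, which is at most $\epsilon n+o(n)$ for a fine enough grid. We may therefore replace $P_k$ by $Q_k$ in \eqref{exact}, which gives both formulas.
\end{proof}

\section{Proof of Theorem \ref{main}}

The effect of step $j$ is measured by
$$c_j(s)=\frac{1-m_j(1-s/s_j)^{m_j-1}}{s_j},\qquad 0<s\le s_j.$$
For a forced step, $c_j=0$. For a guess, $c_j$ is nondecreasing and
\begin{equation}\label{cj}
-\frac1s\le c_j(s)\le\frac1{s_j},\qquad c_j(s)\ge\frac12\quad\text{if }s\ge\frac34s_j.
\end{equation}
These bounds hold because $mr(1-r)^{m-1}\le1$ for $r\in[0,1]$, and $m4^{1-m}\le1/2$ for $m\ge2$.

Fix $a\in(\rho,1)$ and write $I=I(a)$. The two lemmas give, uniformly,
\begin{align}
\frac{X_i}{ns_i}&=\mu g(s_i)+\frac1n\sum_{j<i}c_j(s_i)+o(1), && i\le I,\label{K1}\\
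-\Lambda'(s)&=\mu g(s)+\frac1n\sum_{j\le i}c_j(s)+o(1), && i<I,\quad s_{i+1}<s<s_i.\label{K2}
\end{align}
Step $k$ is a guess only if $X_k=0$. Hence, uniformly over guesses $k<I$,
\begin{equation}\label{guess}
\frac1n\sum_{j<k}c_j(s_k)=-\mu g(s_k)+o(1).
\end{equation}

{\bf Step 1: $OKS$ misses at most $(F(\sigma)+\Delta)n+o(n)$ right vertices.}
In \eqref{K2}, the sum vanishes if there is no guess up to step $i$. Otherwise let $k\le i$ be the last guess. By monotonicity and \eqref{cj}, the sum is at most $\sum_{j<k}c_j(s_k)+1/a$. In both cases \eqref{guess} gives
$$-\Lambda'(s)\le\mu\Bigl(g(s)-\min\bigl\{0,\min_{[s,1]}g\bigr\}\Bigr)+o(1).$$
The expression in parentheses is nonnegative on $[\rho,1]$. It equals $g(s)$ for $s\ge\sigma$, and $g(s)-\min_{[s,\sigma]}g$ for $s<\sigma$. Since $\Lambda(1)=p_{in}(0)$, integration yields $\Lambda(s_I)\le F(\sigma)+\Delta+o(1)$.

If $I=T+1$, then $n-T=Z(s_I)$. Otherwise $s_I\le a$, and $n-T\le Z(s_I)+H_I$. The lemmas thus give
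$$1-T/n\le F(\sigma)+\Delta+\mu\psi(a)+o(1).$$
Letting $a\downarrow\rho$ proves the upper bound.

{\bf Step 2: There are $o(n)$ guesses above any level $a>\sigma$.}
If $\sigma=1$, the lower bound of the theorem just counts isolated right vertices. So let $\sigma<a<1$. For $s\ge a$, let $B(s)$ be the number of guesses $j$ with $s_j>s$. If $B(s)>0$, apply \eqref{guess} to the last such guess $k$. Its right side is at most $o(1)$, since $g(s_k)\ge0$. By \eqref{cj}, each earlier guess with $s_j\le4s/3$ contributes at least $1/2$ to the sum, and every other guess contributes at least $-1/a$. Therefore
$$B(s)\le(1+2/a)\,B(4s/3)+o(n).$$
As $B(s)=0$ for $s\ge1$, finitely many iterations give $B(a)=o(n)$.

{\bf Step 3: Every matching misses at least $F(\sigma)n-o(n)$ right vertices.}
The first $I-1$ steps lower the matching number by at most $I-1+B(a)$. They leave $n-I+1$ right vertices, among which those counted by $Z(a)$ are isolated. Hence
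\begin{equation}\label{opt}
n-|M^*|\ge Z(a)-B(a).
\end{equation}
For every fixed $a\in(\rho,1)$, Lemma \ref{clock} gives
$$\frac1n\sum_{j\le T}\Bigl(1-\frac a{s_j}\Bigr)_+=\int_a^1\frac1n\sum_{j\le T:\,s_j>t}\frac1{s_j}\,dt=\mu\int_a^1\bigl(1-\psi(t\vee s_{T+1})\bigr)dt+o(1).$$
Moreover $F(a)=\Phi_{in}(1-a)-\mu\int_a^1(1-\psi(t))\,dt$, and $(1-r)^m\le(1-r)-r(1-r)$ for $m\ge2$ and $r\in[0,1]$. By Lemma \ref{count}, for every fixed $a\in(\rho,1)$,
\begin{equation}\label{lower}
\frac{Z(a)}n\ge F(a)+\mu\int_a^1\bigl(\psi(t\vee s_{T+1})-\psi(t)\bigr)dt+\frac1n\sum_{\substack{j\text{ a guess}\\ s_j>a}}\frac a{s_j}\Bigl(1-\frac a{s_j}\Bigr)-o(1).
\end{equation}
The integral and the sum are nonnegative. For $a>\sigma$, \eqref{opt} and Step 2 now give $1-|M^*|/n\ge F(a)-o(1)$. Let $a\downarrow\sigma$. \qed

\section{Proof of Theorem \ref{fail}}

The configuration model converges locally to the two-type Galton--Watson tree with degree laws $p_{in},p_{out}$. For such networks with finite mean, \cite[Theorem 3]{BLS} states that
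$$1-\frac{|M^*|}n\to\max_{0\le z\le1}\Bigl\{\Phi_{in}\bigl(1-\phi_{out}(z)\bigr)+\Phi_{out}(z)+\mu(1-z)\phi_{out}(z)-1\Bigr\}.$$
Integration by parts shows that the expression in braces is $F(\phi_{out}(z))$, so the limit is $\max F$. Since $F$ is nonincreasing on $[\sigma,1]$, the hypothesis provides a maximizer $s^*<\sigma$. By the definition of $\sigma$ we can fix $s^*<b'<b<\sigma$ with $g(b)<0$. Let $a\in(\rho,b']$.

If $s_{T+1}>b$, the integral term in \eqref{lower} is at least $\mu\int_{b'}^b(\psi(b)-\psi(t))\,dt>0$.

If $s_{T+1}\le b$, then $s_{I(b)}=b+o(1)$. Apply \eqref{K1} at $i=I(b)$, using $X_i\ge0$ and $c_j\le1/b$ for $j<i$. It shows that at least $\mu b|g(b)|n-o(n)$ guesses have $s_j>b$. Each contributes at least $a(1-b'/b)$ to the sum in \eqref{lower}.

Hence there is $\kappa>0$, independent of $a$, such that in both cases
$$1-T/n\ge Z(a)/n\ge F(a)+\kappa a-o(1).$$
It remains to choose $a$ with $F(a)+\kappa a>F(s^*)$. If $s^*>0$, any $a$ slightly above $s^*$ will do. If $s^*=0$, then $\rho=0$ and $F'(0)=-\mu g(0)=0$, so any small $a>0$ will do. \qed

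\section{Proof of Theorem \ref{poisson}}

Here $\rho=e^{-\lambda}$, and
$$g(s)=e^{-\lambda s}+\frac{\log s}{\lambda},\qquad g'(s)=\frac{1-\lambda^2se^{-\lambda s}}{\lambda s},\qquad F(s)=e^{-\lambda s}+s-s\log s-1.$$
The solution $x\in(\rho,1)$ of $x=e^{-\lambda x}$ is a zero of $g$.

If $\lambda\le e$, then $\lambda^2se^{-\lambda s}\le\lambda/e\le1$, with equality throughout at no more than one point. So $g$ is strictly increasing and $\sigma=x$. Theorem \ref{main} gives \eqref{claim}, with limit $1-F(x)=2-2x-\lambda x^2$.

If $\lambda>e$, then $\lambda xe^{\lambda x}=\lambda$ gives $\lambda x>1$. Thus $g'(x)=(1-\lambda^2x^2)/(\lambda x)<0$, and so $\sigma>x$. Put $\tau=e^{-\lambda\sigma}\in[\rho,x)$. The equation $g(\sigma)=0$ says that $\sigma=e^{-\lambda\tau}$, whence
$$F(\tau)=\sigma+\tau+\lambda\sigma\tau-1=F(\sigma).$$
Since $\tau<\sigma$, Theorem \ref{fail} shows that \eqref{claim} fails. \qed

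\end{document}
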